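# Tight Bounds on the Length of Predictions for Stateless Online Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the prediction schemes of Lattanzi et al. (2020) and Li & Xian (2021) for online load balancing, a job is split among the $m$ machines using only the prediction and the job itself. We determine how long the prediction of such a stateless scheme must be. First, for every constant $c>1$, we obtain a $c$-competitive fractional assignment on unrelated machines from $(1+o(1))\frac mc\log_2\log m$ bits, down from $O(m\log m)$. The same length suffices when every job is an arbitrary convex set of load vectors, as in routing. Second, this length is optimal, including the leading constant, already for unit jobs with restricted assignment. More generally, we find the optimal length for all ratios between $1+m^{-1/20}$ and $o(m)$. Finally, the lower bound for constant $c$ persists when the algorithm has $m^{0.99}$ bits of working memory.

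## 1. Introduction

A learning augmented algorithm receives a summary of its input in advance. A shorter summary is cheaper to store and distribute, and it comes from a smaller hypothesis class. One would therefore like to know the shortest summary that supports a given competitive ratio.

We study this question for load balancing on unrelated machines. Jobs arrive online, and job $j$ needs time $p_{i,j}\in(0,\infty]$ on machine $i\in M=[m]$. Each job must be assigned on arrival, possibly fractionally. The objective is the makespan, which is the largest machine load. Without predictions, the best competitive ratio is $\Theta(\log m)$ (Azar et al., 1995; Aspnes et al., 1997).

Lattanzi et al. (2020) showed that, under restricted assignment, one predicted weight per machine yields a nearly optimal fractional assignment. Li & Xian (2021) handled unrelated machines with two vectors, whose entries take $O(\frac m\epsilon\log\frac m\epsilon)$ values. Their prediction thus has $O(m\log\frac m\epsilon)$ bits and gives ratio $1+\epsilon$. They also gave optimal online rounding algorithms. Cohen & Panigrahi (2023) reduced the two vectors to one.

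**Stateless Schemes** In all these schemes, the split of a job depends only on the prediction and on that job's processing times. This lets many dispatchers work without communicating, and it makes the arrival order irrelevant. It also makes the loads sums of independent terms when the jobs are independent, which is the basis of the learnability results.

Li & Xian proposed to measure a prediction by its number of bits. How many bits does a stateless scheme need, if it is not required to use weights, prices or any other particular form?

### 1.1. Our Results

For constant $c$, the answer is that the competitive ratio times the number of bits per machine equals $(1+o(1))\log_2\log m$.

**A Shorter Prediction** We reduce the number of bits per machine from logarithmic to doubly logarithmic. Given a price vector, each job minimizes a weighted $\ell_r$ norm of the load it creates, with $r$ slightly above $1$. Instead of rounding optimal prices, we run a local search directly on a coarse grid. The analysis then only needs to know how a machine's load responds to its own price. For this reason it applies to jobs with any number of options, each of which may load many machines.

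**A Matching Lower Bound** We give every machine a hidden popularity, which governs how often it is permissible for a job. For constant $c$ there are $\Theta(\log m)$ scales of popularity. A good rule must in effect know the scale of about $m/c$ machines. The difficulty is that an arbitrary rule has no per-machine parameters. We extract such parameters by running the rule on a small sample of jobs, which reveals almost nothing about most machines.

**Memory and Matchings** The lower bound extends to algorithms with $m^{1-\Omega(1)}$ bits of memory, even if the prediction depends on the arrival order. It does not cover algorithms with enough memory to track all $m$ loads. The method also gives a superlinear lower bound on the coordination complexity of matching.

### 1.2. Related Work

The closest model is the coordination complexity of Cummings et al. (2016), in which agents act on their own data and one broadcast message. For matching $n$ agents to $m$ goods, they prove that $O(m\log n)$ bits suffice and that a $\lambda$-approximation needs $\Omega(m/\lambda^4)$ bits. Two ideas that we use appear there: broadcasting regularized dual variables, and hiding one good neighbor among decoys.

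On unrelated machines our rule is the exponentiated proportional allocation of Cohen & Panigrahi (2023). Our contribution there is the small set of price vectors. Cohen & Panigrahi (2025) showed that one weight vector also suffices for general allocation problems, including routing.

The proportional allocation algorithm of Agrawal et al. (2018) takes logarithmically many rounds for fixed accuracy, so its weights already have doubly logarithmic length. It maximizes the size of a fractional matching, an objective that tolerates a few badly overloaded machines.

Advice for online algorithms with unrestricted memory is surveyed by Boyar et al. (2016); see Dürr et al. (2016) for matching. Alon et al. (2010) and Benjamini & Makarychev (2012) study balls into bins with limited memory. Another line of work minimizes the number of training samples rather than the length of the resulting policy (Lavastida et al., 2020; Argue et al., 2022; Faw et al., 2026).

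## 2. Preliminaries and Formal Statements of the Results

### 2.1. Jobs, Rules and Schemes

A *general job* is a nonempty compact convex set $Y_j\subseteq\mathbb R^M_{\ge0}$. It is served by choosing a point $y_j\in Y_j$. An instance is a finite collection of jobs, and the load vector is $L=\sum_jy_j$. We write $T^*$ for the minimum possible makespan $\max_iL_i$.

An *unrelated machine job* is the set $\mathrm{conv}\{p_{i,j}e_i:p_{i,j}<\infty\}$. A *unit job* with permissible set $S\subseteq M$ is $\mathrm{conv}\{e_i:i\in S\}$. In routing, the machines are edges and $Y_j$ is the convex hull of the load vectors of the paths for request $j$.

A *rule* maps every job to one of its points. A *scheme* is a finite set $\mathcal F$ of rules, and its *length* is $\log_2|\mathcal F|$. The prediction names the rule to be used. The scheme is *$c$-competitive* if, on every instance, some $f\in\mathcal F$ has makespan at most $cT^*$. The minimum lengths for the three kinds of jobs satisfy
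$$B_{\rm unit}(m,c)\le B_{\rm unrel}(m,c)\le B_{\rm gen}(m,c).$$

A rule that uses private coins can be replaced by its expectation. Also, our hard instances have integral optimal solutions. So the lower bounds on schemes apply to randomized integral rules as well.

### 2.2. The Optimal Length

Define
$$\Gamma=\frac{\ln(m/c)}{(1-1/c)^2}.$$

**Theorem 2.1.** *There is an absolute constant $\mu_0$ such that, for $1+m^{-1/20}\le c\le m/\mu_0$, each of $B_{\rm unit}(m,c)$, $B_{\rm unrel}(m,c)$ and $B_{\rm gen}(m,c)$ equals*
$$\frac mc\Big(\log_2\Gamma\pm O(\log\log\Gamma)\Big).$$

For example, ratio $2$ costs $(\frac12+o(1))\log_2\log m$ bits per machine. With one bit per machine, the best ratio is $(1+o(1))\log_2\log m$. Throughout the proofs we assume that $m/c$ is sufficiently large.

As in Li & Xian (2021), if the target makespan is known, one can first discard the pairs whose processing time exceeds it. The resulting fractional assignment can then be passed to their online rounding algorithms.

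We use the following reduction in both directions of the proof.

**Lemma 2.2.** *Let $d\ge1$ be an integer and $m\le dm'$. Then $B(m,dc)\le B(m',c)$ for $B\in\{B_{\rm unit},B_{\rm gen}\}$.*

*Proof.* Divide the machines into $m'$ blocks of size at most $d$. Let $P$ be the linear map that adds up the coordinates in each block. Replacing every job $Y$ by $PY$ maps unit jobs to unit jobs, and multiplies $T^*$ by at most $d$. Given a rule $f$ for $m'$ machines, serve $Y$ by a fixed point of $Y$ whose image is $f(PY)$. No machine has more load than its block. □

### 2.3. Algorithms with Memory

An algorithm with *$B$ predicted bits and $s$ bits of memory* first receives a read-only string $Z\in\{0,1\}^B$. This string may be any function of the whole job sequence. The algorithm keeps a state in $\{0,1\}^s$. The assignment of a job and the next state are functions of $Z$, the time, the current state and the job.

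**Theorem 2.3.** *Fix $c>1$ and $\gamma\in(0,1/5]$. Every $c$-competitive algorithm for unit jobs with $s\le m^{1-3\gamma}$ bits of memory needs $\frac mc(\log_2\log m-O(\log\log\log m))$ predicted bits.*

### 2.4. Coordinating a Matching

In the many-to-one matching problem of Cummings et al. (2016), there are $m$ goods with given supplies, and every agent has a set of acceptable goods. A coordinator who sees the instance broadcasts a message. Each agent then picks a good, using a common decoding function of the message, her own set and private coins. The welfare is the number of agents served within the supplies.

**Theorem 2.4.** *For every constant $\lambda\ge1$, obtaining a $1/\lambda$ fraction of the optimal welfare in expectation requires messages of $\Omega(m\log\log m)$ bits.*

**Organization** Sections 3 and 4 prove the upper and lower bounds of Theorem 2.1. Section 5 proves Theorems 2.3 and 2.4.

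## 3. Short Predictions: Proof of the Upper Bound in Theorem 2.1

We may assume $c\le4$. Otherwise, apply Lemma 2.2 with $d=\lfloor c/2\rfloor$ to pass to $\lceil m/d\rceil$ machines and ratio $c/d\in[2,3]$. This increases $m/c$ by at most $1/2$ and changes $\Gamma$ by a constant factor.

Set
$$\epsilon=1-\frac1c,\quad \delta=\frac{\epsilon}{20\ln\Gamma},\quad \zeta=\frac{\delta\epsilon}{8m},\quad q=\frac{\ln(1/\zeta)}\delta,\quad r=1+\frac1q,\quad \eta=\frac\delta{q+1}.$$
Note that $\ln c\ge\epsilon\ge20\delta$.

### 3.1. The Rule

For prices $\beta\in\mathbb R^M_{>0}$, define
$$\alpha_j(\beta)=\min_{y\in Y_j}\Big(\sum_i(\beta_iy_i)^r\Big)^{1/r}.$$
The rule serves job $j$ by the minimizer $y_j(\beta)$, which is unique by strict convexity. On unrelated machines, it splits $j$ in proportion to $(\beta_ip_{i,j})^{-(q+1)}$. Let $L(\beta)=\sum_jy_j(\beta)$.

Jobs that contain the origin create no load, and we discard them. The rule commutes with scaling, so we assume $T^*=1$.

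**Lemma 3.1.** *We have $e^{-\delta}\sum_i\beta_iL_i(\beta)\le\sum_j\alpha_j(\beta)\le\|\beta\|_1$.*

*Proof.* Every $v\in\mathbb R^M$ satisfies $\|v\|_r\le\|v\|_1\le m^{1/(q+1)}\|v\|_r\le e^\delta\|v\|_r$. This gives the first inequality. For an optimal solution $y^*$, it also gives $\alpha_j\le\sum_i\beta_iy^*_{i,j}$. Summing over $j$ gives the second inequality. □

**Lemma 3.2.** *Obtain $\beta'$ from $\beta$ by multiplying $\beta_i$ by some $\lambda\in[1,e^\eta]$. Then $e^{-\delta}L_i(\beta)\le L_i(\beta')\le L_i(\beta)$.*

*Proof.* Fix a job, and let $y$ and $y'$ be its minimizers under $\beta$ and $\beta'$. Adding the two first-order optimality conditions gives
$$\sum_k\Big(\beta_k^r\,y_k^{1/q}-(\beta'_k)^r(y'_k)^{1/q}\Big)(y'_k-y_k)\ge0.$$
The terms with $k\ne i$ are nonpositive. Hence
$$\big(y_i^{1/q}-\lambda^r(y_i')^{1/q}\big)(y'_i-y_i)\ge0.$$
This excludes $y'_i>y_i$. If $y'_i<y_i$, it gives $y_i\le\lambda^{q+1}y'_i\le e^\delta y'_i$. Now sum over the jobs. □

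**Lemma 3.3.** *The derivative $D_i(\beta)=\frac{\partial}{\partial\beta_i}\sum_j\alpha_j(\beta)$ exists. If $\beta_i\ge1$, then*
$$D_i(\beta)\le L_i(\beta)\le e^\delta D_i(\beta)+\zeta\|\beta\|_1.$$

*Proof.* We use Danskin's theorem (1967). If $F(\beta,y)$ and $\nabla_\beta F$ are continuous, and the minimizer over a compact set of $y$'s is unique, then $\min_yF$ is differentiable. Its gradient is $\nabla_\beta F$ at that minimizer. Therefore
$$D_i(\beta)=\sum_jy_{i,j}\,(\beta_iy_{i,j}/\alpha_j)^{1/q}.$$
Since $\beta_iy_{i,j}\le\alpha_j$, we get $D_i\le L_i$.

By Lemma 3.1, the jobs with $\beta_iy_{i,j}<\zeta\alpha_j$ contribute at most $\zeta\|\beta\|_1$ to $L_i$. Every other job contributes at least $\zeta^{1/q}y_{i,j}=e^{-\delta}y_{i,j}$ to $D_i$. □

### 3.2. Finding and Encoding the Prices

**Algorithm 1** Construction of the prediction

1. Set $\beta_i\leftarrow1$ for every $i\in M$.
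2. While one of the following steps applies to some machine $i$, perform it:
   - if $L_i(\beta)>c$, set $\beta_i\leftarrow e^\eta\beta_i$;
   - if $\beta_i>1$ and $L_i(\beta)<ce^{-6\delta}$, set $\beta_i\leftarrow e^{-\eta}\beta_i$.
3. Return $\beta$.

**Lemma 3.4.** *Algorithm 1 stops within $2m/(\delta\eta)$ steps, and $\|\beta\|_1\le3m/\epsilon$ throughout.*

*Proof.* Let $b=ce^{-4\delta}$, so that $b-1\ge\epsilon/2$. Consider the potential
$$\Phi(\beta)=\sum_j\alpha_j(\beta)-b\sum_i(\beta_i-1).$$
By Lemma 3.1, $\Phi\le m-(b-1)(\|\beta\|_1-m)$. Thus $\Phi\le m$, and $\Phi\ge0$ implies $\|\beta\|_1\le3m/\epsilon$. Initially $\Phi\ge0$. It suffices to show that a step taken when $\Phi\ge0$ increases $\Phi$ by at least $\delta\eta/2$.

Each step moves one price along a segment of length at least $\eta$. Along an upward step, $L_i>ce^{-\delta}$ by Lemma 3.2, and $\zeta\|\beta\|_1\le4\zeta m/\epsilon=\delta/2$. Lemma 3.3 gives
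$$D_i\ge e^{-\delta}(ce^{-\delta}-\delta/2)\ge ce^{-3\delta}\ge b+\delta.$$
Along a downward step, the same two lemmas give
$$D_i\le L_i<ce^{-5\delta}\le b-\delta/2.$$
Since $\partial\Phi/\partial\beta_i=D_i-b$, the claim follows. □

The returned prices give makespan at most $c$. It remains to count the vectors that can be returned.

Let $U=\{i:\beta_i>1\}$ and $\beta(U)=\sum_{i\in U}\beta_i$. Every machine in $U$ has load at least $ce^{-6\delta}$, so Lemma 3.1 yields
$$ce^{-7\delta}\beta(U)\le\beta(U)+m-|U|.$$
As $ce^{-7\delta}>1$ and $\beta(U)\ge|U|$, we obtain $|U|\le n_0:=\lfloor e^{7\delta}m/c\rfloor$.

Write $\beta_i=e^{\eta k_i}$ with integers $k_i\ge0$. By Lemma 3.4 and concavity of the logarithm,
$$\sum_ik_i\le W:=\Big\lfloor\frac m\eta\ln\frac3\epsilon\Big\rfloor.$$
There are thus at most $2^m\binom{W+n_0}{n_0}$ possible outputs. The scheme consisting of their rules has length at most
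$$m+n_0\log_2\big(e(1+W/n_0)\big).$$

In our range of $c$, we have $\ln(1/\zeta)=O(\ln m)$, and hence $1/\eta=O(\Gamma\ln^2\Gamma)$. It follows that $W/n_0=O(\Gamma\ln^3\Gamma)$. Also $n_0\le\frac mc(1+O(1/\ln\Gamma))$ and $c\le4$. The length is therefore at most $\frac mc(\log_2\Gamma+O(\log\log\Gamma))$. This proves the upper bound.

## 4. Hidden Popularities: Proof of the Lower Bound in Theorem 2.1

From now on all jobs are unit jobs. We identify a job with its permissible set $S$, and write $f_i(S)$ for the fraction that rule $f$ sends to machine $i$.

### 4.1. Random Instances and Profiles

A construction consists of:

- a finite set $\Omega$ of machine *types*, with a distribution $\nu$;
- a *layer* function $\ell:\Omega\to[A]$;
- rational *rates* $\pi_1,\dots,\pi_A:\Omega\to[0,1]$.

Draw the types $\omega=(\omega_i)_{i\in M}$ independently from $\nu$, and put $\ell_i=\ell(\omega_i)$.

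Given $\omega$, a random job is generated as follows. Choose a uniformly random *owner* $u\in M$. For each $k\in[A]$, form a set $S_k$ containing each machine $i$ with probability $\pi_k(\omega_i)$. All these choices are independent. The job is $S_{\ell_u}\cup\{u\}$.

The instance $I(\omega)$ has $Qm$ jobs, among which every outcome occurs with exactly its probability. Here $Q$ is an integer that clears all denominators. Sending every job to its owner gives each machine load $Q$, which is optimal. We measure loads in units of $Q$, so $T^*=1$.

For a rule $f$ and fixed $\omega$, define
$$a_{i,k}=\mathbb E\big[f_i(S_k\cup\{i\})\big],\qquad g_{i,k}=\mathbb E\big[f_i(S_k\cup\{u,i\})\,\mathbf 1\{u\ne i,\ \ell_u=k\}\big].$$
We call $v_i=(a_{i,k},g_{i,k})_{k\in[A]}\in[0,1]^{2A}$ the *profile* of machine $i$. The event $i\in S_k$ is independent of $(u,S_k\setminus\{i\})$. Hence the loads of $f$ on $I(\omega)$ satisfy
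$$L_i=a_{i,\ell_i}+m\sum_k\pi_k(\omega_i)g_{i,k},\qquad\sum_iL_i=m.\tag1$$
For the same reason, every $k\in[A]$ satisfies
$$\sum_i\pi_k(\omega_i)a_{i,k}=\mathbb E\sum_{i\in S_k}f_i(S_k)\le1.\tag2$$

The next lemma says that a short prediction cannot make the profiles fit the types much better than chance. The fit is measured by a score $\psi$.

**Lemma 4.1.** *Let $H\ge1$, $\kappa\ge0$ and $\psi:\Omega\times[0,1]^{2A}\to[-H,H]$. Suppose that for all $\sigma,v,v'$,*
$$|\psi(\sigma,v)-\psi(\sigma,v')|\le\Lambda(\sigma)\|v-v'\|_1\qquad\text{and}\qquad\mathbb E_{\sigma\sim\nu}\,e^{\psi(\sigma,v)}\le e^\kappa.$$
*Let $N\ge1$ be an integer with $\theta:=N(\frac1m+\sum_k\mathbb E_\nu\pi_k)\le\frac12$. For every $\omega$, choose any $f^\omega\in\mathcal F$, and let $v_i$ be its profiles. Then*
$$\ln|\mathcal F|\ge\mathbb E\sum_i\psi(\omega_i,v_i)-m\kappa-m\Big(3H\theta+\frac{A\,\mathbb E_\nu\Lambda}{\sqrt N}\Big).$$

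We call the last term the *sampling error*.

*Proof.* Given $\omega$, draw $N$ independent copies of $(u,S_1,\dots,S_A)$. Let $X$ record these copies together with the types of the $N$ owners. Let $R$ be the set of machines that occur in $X$. Then $\Pr[i\in R]\le\theta$ for every $i$.

For $f\in\mathcal F$, let $\hat v_i(f,X)$ be the profile in which expectations are replaced by averages over the $N$ copies. It depends only on $f$ and $X$. Put
$$\Psi_f=\sum_{i\notin R}\psi\big(\omega_i,\hat v_i(f,X)\big).$$
Given $\omega$, each coordinate of $\hat v_i(f^\omega,X)$ is an unbiased estimate with standard deviation at most $1/(2\sqrt N)$. So the expected $\ell_1$ distance to $v_i$ is at most $A/\sqrt N$. Therefore
$$\mathbb E\,\Psi_{f^\omega}\ge\mathbb E\sum_i\psi(\omega_i,v_i)-m\Big(H\theta+\frac{A\,\mathbb E_\nu\Lambda}{\sqrt N}\Big).\tag3$$

The probability of $X$ given $\omega$ is a product with one factor per machine. Hence the types remain independent given $X$. For $i\notin R$, the conditional probability of type $\sigma$ is proportional to $\nu(\sigma)\prod_k(1-\pi_k(\sigma))^N$. It is thus at most $\nu(\sigma)/(1-\theta)\le e^{2\theta}\nu(\sigma)$.

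It follows that every fixed $f$ satisfies $\mathbb E[e^{\Psi_f}\mid X]\le e^{m(\kappa+2\theta)}$. By Jensen's inequality,
$$\mathbb E\,\Psi_{f^\omega}\le\ln\mathbb E\sum_{f\in\mathcal F}e^{\Psi_f}\le\ln|\mathcal F|+m(\kappa+2\theta).$$
Combining this with (3) proves the lemma. □

### 4.2. The Doubly Logarithmic Term

Fix a constant $\gamma\in(0,1/5]$, and set
$$\mu=m/c,\qquad K=\lfloor\gamma\log_2\mu\rfloor,\qquad\tau=\ln(K/\ln K),\qquad\rho=2\tau/c.$$
Assume for now that $\mu$ is an integer and $c\ge2\tau$.

We use one layer and omit the index $k$. Type $0$ has probability $1-\rho$ and rate $0$. Each type $t\in[K]$ has probability $\rho/K$ and rate $2^t/\mu$. Machines of nonzero type are called *decoys*.

**Lemma 4.2.** *Suppose that, for every $\omega$, some rule in $\mathcal F$ has makespan at most $c$ on $I(\omega)$. If $\mu$ is sufficiently large, then $\ln|\mathcal F|\ge(\tau-8)\mu$.*

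*Proof.* Let $f^\omega$ be such a rule, and let $\mathcal D$ be the set of decoys. A decoy has load $a_i+c2^{\omega_i}g_i$, and any other machine has load $a_i$. By the makespan bound, (1) and (2),
$$2^{\omega_i}g_i\le1\ \ (i\in\mathcal D),\qquad\sum_{i\in\mathcal D}2^{\omega_i}g_i=\mu-\frac1c\sum_{i\in M}a_i,\qquad\sum_{i\in\mathcal D}a_i\le\mu.\tag4$$

Let $\phi(y)=\max\{0,1-|y-1|\}$, which equals $y$ on $[0,1]$. Define
$$\psi(t,a,g)=\frac{\rho a}2+\mathbf 1\{t\ne0\}\big(\tau\phi(2^tg)-a\big).$$
Since $\rho/2=\tau/c$, (4) gives $\sum_i\psi(\omega_i,v_i)\ge(\tau-1)\mu$.

Next fix any $(a,g)\in[0,1]^2$. The numbers $2^tg$ that are at most $1$ sum to at most $2$, and at most one lies in $(1,2)$. So $\sum_t\phi(2^tg)\le3$. Using $e^{\tau\phi}\le1+e^\tau\phi$, we get
$$\frac1K\sum_{t=1}^Ke^{\tau\phi(2^tg)}\le1+\frac3{\ln K}\le1+\frac3\tau.$$
As $e^{-a}\le1-a/2$, it follows that
$$\mathbb E_\nu e^\psi\le e^{\rho a/2}\Big(1-\frac{\rho a}2+\frac{3\rho}\tau\Big)\le e^{6/c}.$$

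We apply Lemma 4.1 with $\kappa=6/c$, $H=\tau+1$ and $N=\lceil\mu^{3/5}\rceil$. We may take $\Lambda(0)=\rho/2$, and $\Lambda(t)=\tau2^K$ for $t\neq0$. Since $m\rho=2\tau\mu$ and $2^K\le\mu^{1/5}$,
$$m\theta=O(\tau\mu^{4/5}),\qquad m\,\mathbb E_\nu\Lambda/\sqrt N=O(\tau^2\mu^{9/10}).$$
So $\theta\le1/2$ and the sampling error is $o(\mu)$. We conclude that $\ln|\mathcal F|\ge(\tau-1)\mu-6\mu-o(\mu)$. □

We now remove the two assumptions. Increasing $c$ to $m/\lfloor\mu\rfloor$ makes $\mu$ an integer. By Lemma 2.2, $B_{\rm unit}(m,c)\ge B_{\rm unit}(dm,dc)$ for $d=\lceil2\tau\rceil$, and this substitution preserves $\mu$. Taking $\gamma=1/5$, we obtain
$$B_{\rm unit}(m,c)\ge\frac mc\Big(\log_2\ln\frac mc-O\big(\log\log\log\tfrac mc\big)\Big).\tag5$$

Let $h=\lceil\ln\Gamma\rceil$. If $c-1\ge1/h$, then $\ln\Gamma\le\ln\ln(m/c)+2\ln(1+h)$. In this case (5) is the lower bound claimed in Theorem 2.1.

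### 4.3. Ratios Close to One

It remains to treat $c-1<1/h$. Choose a rational $\xi$ with $c-1\le\xi<\min\{1/h,\,2(c-1)\}$. Then $\xi\ge m^{-1/20}$ and $\Gamma=\Theta(\xi^{-2}\ln m)$. We will force the rule to know both the layer of a typical machine and a precise value of its popularity.

Set
$$A=\Big\lfloor\frac1{h\xi}\Big\rfloor,\qquad K=\Big\lfloor\frac{\ln m}{100\xi}\Big\rfloor,\qquad w_t=\xi^{-2}(1+\xi)^t.$$
Then $1\le A\le m^{0.05}$ and $w_K\le m^{0.11}$. Types are uniform on $[A]\times[K]$. Type $(\ell,t)$ lies in layer $\ell$, and its rates are
$$\pi_k(\ell,t)=\begin{cases}4w_K/m&\text{if }k<\ell,\\ w_t/m&\text{if }k=\ell,\\0&\text{if }k>\ell.\end{cases}$$

For a type $(\ell,t)$ and a profile, define
$$y=w_tg_\ell,\qquad z=4w_K\sum_{k<\ell}g_k,\qquad\Delta=1+\xi-y-z.$$
Write $y_i,z_i,\Delta_i$ for their values at $(\omega_i,v_i)$. By (1), $L_i=a_{i,\ell_i}+y_i+z_i$.

**Lemma 4.3.** *If a rule has makespan at most $1+\xi$ on $I(\omega)$, then $\sum_i|\Delta_i|\le2\xi m$ and $\sum_iz_i\le m/h$.*

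*Proof.* Applying (2) to each layer gives $\sum_ia_{i,\ell_i}\le A\xi^2m\le\xi m$. The makespan bound gives $\Delta_i\ge0$. By (1),
$$\sum_i\Delta_i=\xi m+\sum_ia_{i,\ell_i}\le2\xi m.$$

No job is permissible in a layer below that of its owner. Moreover, $z_i$ is the load that $i$ receives from jobs owned in strictly lower layers. Every machine owns one unit of load. Hence
$$\sum_i\ell_i+\sum_iz_i\le\sum_i\ell_iL_i\le(1+\xi)\sum_i\ell_i,$$
and so $\sum_iz_i\le\xi Am\le m/h$. □

Now let $\tau=\ln\frac{AK}{3h}$. Then $\tau=\ln\Gamma-2\ln\ln\Gamma\pm O(1)$, so $1\le\tau\le h$. We use the score
$$\psi=\tau\max\Big\{0,\ 1-2z-\frac{4|\Delta|}{h\xi}\Big\}.$$

**Lemma 4.4.** *For every fixed profile, at most $3h$ types have $\psi>0$.*

*Proof.* A type $(\ell,t)$ with $\psi>0$ has $z<1/2$ and $|\Delta|<h\xi/4<1/4$. Thus $y>1/4$, and $g_\ell>1/(4w_K)$. Every type in a higher layer then has $z>1$. So all types with $\psi>0$ lie in a single layer.

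Within this layer $z$ is fixed, so $y$ is confined to an interval of length $h\xi/2$. Distinct values of $y=w_tg_\ell$ above $1/4$ differ by more than $\xi/4$. There are therefore at most $2h+1\le3h$ such types. □

Let $\mathcal F$ be $c$-competitive, and let $f^\omega\in\mathcal F$ have makespan at most $c$ on $I(\omega)$. By Lemma 4.3,
$$\sum_i\psi(\omega_i,v_i)\ge\tau m(1-10/h)\ge(\tau-10)m.$$
By Lemma 4.4, $\mathbb E_\nu e^\psi\le1+3he^\tau/(AK)=2$.

Apply Lemma 4.1 with $\kappa=\ln2$, $H=\tau$ and $N=\lceil\sqrt m\rceil$. Here $\Lambda=O(\tau w_K/\xi)=O(\tau m^{0.16})$ and $\theta=O(m^{-0.34})$. The sampling error is thus $o(m)$, and
$$\ln|\mathcal F|\ge(\tau-11)m\ge\frac mc\big(\ln\Gamma-O(\log\log\Gamma)\big).$$
This completes the proof of Theorem 2.1.

## 5. Memory and Matchings: Proofs of Theorems 2.3 and 2.4

### 5.1. Dealing with Memory

At each moment, an algorithm with memory applies some rule. We show that the average of a few of these rules is a good stateless rule with a short description. The sparsification by sampling is that of Lipton & Young (1994).

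*Proof of Theorem 2.3.* We may assume $B\le m^2$. Let $d=\lceil\ln m\rceil$ and $m'=dm$. The proof of Lemma 2.2 gives a $dc$-competitive algorithm on $m'$ machines with the same $B$ and $s$. Put
$$\mu=\Big\lfloor\frac{m'}{dc+1}\Big\rfloor=\frac mc\Big(1-O\Big(\frac1{\ln m}\Big)\Big),\qquad c'=\frac{m'}\mu\ge dc+1.$$
We use the construction of Section 4.2 with parameters $m'$, $c'$ and $\gamma$. Both of its assumptions hold. For fixed $\omega$, let $L_i(f)$ denote the load of rule $f$ on $I(\omega)$. By (1), every rule satisfies
$$L_i(f)\le D:=1+c'2^K=O(m^\gamma\ln m).$$

Fix $\omega$, and feed the algorithm $n=(m')^5$ independent random jobs. For a string $Z$, let $f^{Z,t}$ be the rule it applies at time $t$. This rule depends only on $Z$, $t$ and the earlier jobs.

By Azuma's inequality, the final load of machine $i$, multiplied by $m'/n$, is within $1/3$ of $\frac1n\sum_tL_i(f^{Z,t})$, except with probability $2e^{-(m')^3/18}$. So, with probability $1-o(1)$, this holds for all $Z$ and $i$ simultaneously. With probability $1-o(1)$, every machine also owns at most $\frac n{m'}(1+\frac1{3dc})$ jobs, which bounds the optimal makespan.

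Fix a sequence with both properties, and let $Z$ be its prediction. Competitiveness gives
$$\frac1n\sum_tL_i(f^{Z,t})\le dc+\frac23\qquad\text{for every }i.$$
Sample $N'=\lceil5D^2\ln m'\rceil$ times independently and uniformly from $[n]$, and average their rules. By Hoeffding's inequality and a union bound over the machines, some outcome has makespan at most $dc+1\le c'$ on $I(\omega)$.

This average is specified by $Z$ and $N'$ pairs, each consisting of a time and a state. The set of all such averages thus has length at most
$$B+N'(s+\log_2n)=B+o(m).$$
It contains a rule of makespan at most $c'$ for every $I(\omega)$. Lemma 4.2 gives $B+o(m)\ge(\tau-8)\mu/\ln2$, where $\tau=\ln\ln m-O(\log\log\log m)$. □

### 5.2. Dealing with Matchings

*Proof of Theorem 2.4.* We may assume that $\lambda$ is an integer. Use one layer, with types uniform on $[K]$ for $K=\lfloor\frac15\log_2m\rfloor$, and rates $\pi(t)=4\lambda2^t/m$. Regard the jobs of $I(\omega)$ as agents and the machines as goods of supply $Q$. In units of $Q$, the optimal welfare is $m$.

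We may assume that agents always pick acceptable goods. Each message then defines a rule, namely the distribution of an agent's choice. By concavity, the expected welfare under this message is at most $\sum_i\min\{L_i,1\}$. For every $\omega$, some message therefore satisfies $\sum_i\min\{L_i,1\}\ge m/\lambda$.

Write $L_i=a_i+y_i$, where $y_i=4\lambda2^{\omega_i}g_i$. By (1) and (2), $\sum_iy_i\le m$ and $\sum_ia_i\le m/(4\lambda)$. Define
$$\chi(y)=\max\Big\{0,\ \min\{y,1\}-\frac y{2\lambda}\Big\}.$$
Then $\sum_i\chi(y_i)\ge m/(4\lambda)$. The function $\chi$ is at most $\min\{y,1\}$ and vanishes above $2\lambda$. Hence $\sum_t\chi(2^tx)=O(1)$, uniformly in $x\ge0$.

The score $\psi=\ln K\cdot\chi(4\lambda2^tg)$ satisfies $e^\psi\le1+K\chi$, and so $\mathbb E_\nu e^\psi=O(1)$. With $N=\lceil m^{3/5}\rceil$, we have $\theta=O(m^{-1/5})$ and $\Lambda/\sqrt N=O(m^{-1/10}\ln K)$. By Lemma 4.1, the logarithm of the number of messages is at least
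$$\frac{m\ln K}{4\lambda}-O(m)=\Omega(m\log\log m).\qquad\square$$

## References

Agrawal, S., Zadimoghaddam, M., and Mirrokni, V. Proportional allocation: Simple, distributed, and diverse matching with high entropy. In *ICML*, 2018.

Alon, N., Gurel-Gurevich, O., and Lubetzky, E. Choice-memory tradeoff in allocations. *Annals of Applied Probability*, 20(4), 2010.

Argue, C. J., Frieze, A., Gupta, A., and Seiler, C. Learning from a sample in online algorithms. In *NeurIPS*, 2022.

Aspnes, J., Azar, Y., Fiat, A., Plotkin, S., and Waarts, O. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 44(3), 1997.

Azar, Y., Naor, J., and Rom, R. The competitiveness of on-line assignments. *Journal of Algorithms*, 18(2), 1995.

Benjamini, I. and Makarychev, Y. Balanced allocation: Memory performance tradeoffs. *Annals of Applied Probability*, 22(4), 2012.

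Boyar, J., Favrholdt, L. M., Kudahl, C., Larsen, K. S., and Mikkelsen, J. W. Online algorithms with advice: A survey. *SIGACT News*, 47(3), 2016.

Cohen, I. R. and Panigrahi, D. A general framework for learning-augmented online allocation. In *ICALP*, 2023.

Cohen, I. R. and Panigrahi, D. A learning-augmented approach to online allocation problems. In *NeurIPS*, 2025.

Cummings, R., Ligett, K., Radhakrishnan, J., Roth, A., and Wu, Z. S. Coordination complexity: Small information coordinating large populations. In *ITCS*, 2016.

Danskin, J. M. *The Theory of Max-Min*. Springer, 1967.

Dürr, C., Konrad, C., and Renault, M. On the power of advice and randomization for online bipartite matching. In *ESA*, 2016.

Faw, M., Singla, S., and Wang, Y. Online allocation using few samples. arXiv:2609.17343, 2026.

Lattanzi, S., Lavastida, T., Moseley, B., and Vassilvitskii, S. Online scheduling via learned weights. In *SODA*, 2020.

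Lavastida, T., Moseley, B., Ravi, R., and Xu, C. Learnable and instance-robust predictions for online matching, flows and load balancing. arXiv:2011.11743, 2020.

Li, S. and Xian, J. Online unrelated machine load balancing with predictions revisited. In *ICML*, 2021.

Lipton, R. J. and Young, N. E. Simple strategies for large zero-sum games with applications to complexity theory. In *STOC*, 1994.
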